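# How much data can outcome-nonrestrictive IV identification require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goff (2024a) characterizes the selection models under which finitely supported instruments identify a treatment effect without restricting outcomes. I determine, to leading order in the exponent, the largest sample that such an identification result can require. Suppose the instruments take $n$ values, outcomes lie in $[0,1]$, and the target group is at least half of the population. Over selection models of fixed Vapnik–Chervonenkis dimension $d\ge2$, the worst-case sample size for estimating an identified effect to within $0.1$ is $n^{(1-1/d+o(1))n}$. The lower bound holds for the average treatment effect of a binary treatment, under every adaptive design and with a strong first stage. It uses a specially constructed list of response types, each following a linear threshold rule in $d$ instruments. In the same class of models, an effect that is not identified can have bounds of width $n^{-(1-1/d+o(1))n/2}$ or less at every distribution of the data, and this exponent is also sharp. Both results come from a construction of ill-conditioned incidence matrices of points and halfspaces.

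## 1 Introduction

Under the monotonicity assumption of Imbens and Angrist (1994), a local average treatment effect (LATE) is recovered by adding and subtracting observable means. Goff (2024a) shows that every outcome-nonrestrictive identification result with finitely supported instruments has a similar form, with general coefficients in place of $\pm1$. His Proposition 4 confines these coefficients to ratios of determinants of binary matrices, which makes an exhaustive search possible. With at most three instrument values, they never need to exceed two in absolute value.

The size of the coefficients matters because they multiply sampling error. With $n$ instrument values, Goff's proposition and Hadamard's inequality bound them by $n^{n/2}$. One might hope for a far better bound when individuals choose by a simple economic rule. This paper finds how much improvement is possible.

Monotonicity excludes one response pattern on every pair of instrument values. Say that a selection model has *dimension at most $d$* if it excludes a pattern on every $d+1$ values. Any list of linear threshold rules in $d$ instruments with positive coefficients has this property.

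> **Result.** *Fix $d\ge2$. Consider outcomes in $[0,1]$ and target groups containing at least half of the population. In the worst case over selection models of dimension at most $d$, the sample size $N$ needed to estimate an identified effect to within $0.1$, with probability $2/3$, satisfies*
> $$\log N=\Big(1-\frac1d\Big)\,n\log n+O(n\log\log n).$$
> *The same formula holds in the worst case over lists of linear threshold rules in $d$ instruments.*

Theorem 1 gives the upper bound and Theorem 2 the lower bound. With threshold rules in one instrument, $O(n^2)$ observations always suffice. With two instruments, $n^{(1/2-o(1))n}$ can be necessary.

The examples satisfy vector monotonicity (Goff 2024b), have a control arm, and identify the effect for every response type. Their first stage can be as strong as desired, short of perfect compliance. Yet until the sample is superexponentially large, a valid confidence interval for the average treatment effect (ATE) must typically be almost as long as the no-assumption bounds of Manski (1990).

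The construction also works in reverse. Goff (2024a, Appendix H.1) conjectures that restrictions on selection have limited scope to narrow the bounds on a parameter that they leave unidentified. Theorem 3 gives a restriction that leaves the ATE unidentified but reduces the width of its bounds from nearly one to $n^{-(1-1/d+o(1))n/2}$ or less.

The closest mathematical work concerns *anti-Hadamard* matrices, which are binary matrices with very large inverses (Graham and Sloane 1984). Building on Håstad (1994), Alon and Vu (1997) show that the largest entry of such an inverse is $n^{n/2}2^{O(n)}$. A recent preprint (arXiv:2612.32774, Lemma 6.8) uses Hadamard matrices to build binary systems with a prescribed solution coordinate. These constructions cannot be used here, because Theorem 1 forces both the Alon–Vu matrices and Hadamard matrices to have dimension at least a constant times $\log n$.

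In fixed dimension, the quantity $n^{1/2-1/(2d)}$ is familiar as the discrepancy of halfspaces (Alexander 1990; Matoušek 1995). Chazelle (1998) shows that halfplane incidence matrices can have many large singular values. My main step converts many large singular values into one extremely small one, without losing the exponent or leaving $\mathbb R^d$. I know of no earlier superexponential lower bound for these inverses in fixed dimension.

In econometrics, Navjeevan, Pinto and Santos (2023) derive efficiency bounds for identified parameters and characterize when they are finite. My question is how much data can be needed when root-$N$ estimation is possible. Boushehrian et al. (2026) prove lower bounds of another kind, on the number of terms in analytical IV bounds.

Section 2 gives definitions. Sections 3 and 4 present the upper and lower bounds. Section 5 applies the construction to Goff's search and to partial identification. The longer proofs are in Appendix A.

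## 2 Defining the data requirement of an identification result

### 2.1 Setup and notation

Treatments lie in a finite set $\mathcal T$, and instruments in a set $\mathcal Z$ of size $n$. A response type is a map from $\mathcal Z$ to $\mathcal T$. A *selection model* $\mathcal G$ is a set of response types. A *population* is a joint distribution of a type $G\in\mathcal G$ and potential outcomes $Y(t)$. The instrument $Z$ is independent of these, and we observe $Z$, $T=G(Z)$ and $Y=Y(T)$.

Let $A^{[t]}$ be the $n\times|\mathcal G|$ matrix with entries $1\{g(z)=t\}$, and let $rs(\cdot)$ denote row space. For nonzero $c\in\{0,1\}^{\mathcal G}$ and $t\ne t'$, put
$$\Delta_c^{t,t'}=E[Y(t')-Y(t)\mid c_G=1].$$
I call this parameter *identified* if the observables determine it in every population with $P(c_G=1)>0$, when all instrument values have positive probability.

By Goff (2024a, Theorems 1 and 2 and Proposition 1), identification holds exactly when $c\in rs(A^{[t]})\cap rs(A^{[t']})$. Moreover, $c'=\alpha'A^{[t]}$ implies
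$$E[Y(t)\mid c_G=1]=\frac{\sum_z\alpha_zE[Y1\{T=t\}\mid Z=z]}{\sum_z\alpha_zP(T=t\mid Z=z)},\tag{1}$$
where the denominator equals $P(c_G=1)$. The ATE corresponds to $c=\mathbf 1$, the vector of ones.

### 2.2 The dimension of a selection model

**Definition 1.** $\mathcal G$ has *dimension at most $d$* if, for every $t$ and every $d+1$ rows of $A^{[t]}$, some pattern in $\{0,1\}^{d+1}$ appears in no column.

This is the Vapnik–Chervonenkis (VC) dimension.

**Definition 2.** $\mathcal G$ is a *linear index model with $d$ instruments* if $\mathcal T=\{0,1\}$, $\mathcal Z\subset\mathbb R^d$, and each type has the form
$$g(z)=1\{\theta_1z_1+\dots+\theta_{d-1}z_{d-1}+z_d>\theta_0\},\qquad\theta_1,\dots,\theta_{d-1}>0.$$
The vector $\theta$ varies across types, and $\mathcal G$ need not contain every type of this form.

Such a model has dimension at most $d$. Given $d+1$ instrument values, choose $\eta\ne0$ with $\sum_z\eta_z(z_1,\dots,z_{d-1},1)=0$ and $\sum_z\eta_zz_d\le0$. The pattern $g(z)=1\{\eta_z>0\}$ would imply $\sum_z\eta_zz_d>0$, so it is excluded.

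### 2.3 Worst-case sample size

An *experiment* assigns instrument values to $N$ independently drawn subjects. Each assignment may depend on earlier observations and on independent randomization.

**Definition 3.** $N^*(n,d)$ is the least $N$ with the following property. For every model of dimension at most $d$ on $n$ instrument values, and every identified $\Delta_c^{t,t'}$, some experiment and estimator achieve error at most $0.1$ with probability at least $2/3$. This must hold in every population with outcomes in $[0,1]$ and $P(c_G=1)\ge1/2$. Define $N^*_{LI}(n,d)$ in the same way over linear index models with $d$ instruments.

Implicit constants below may depend on $d$ and, where it appears, on $\varepsilon$.

## 3 A generic bound on identifying coefficients

Let $K_{n,d}=(81\,n^{1-1/d})^{n/2}$.

**Theorem 1.** *Suppose $\mathcal G$ has dimension at most $d$, where $d\ge1$. Every minor of $A^{[t]}$ is at most $K_{n,d}$ in absolute value. Every binary $c\in rs(A^{[t]})$ can be written as $c'=\alpha'A^{[t]}$ with $\|\alpha\|_\infty\le nK_{n,d}$. Consequently $N^*(n,d)=O(n^4K_{n,d}^2)$.*

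For large $n$, this improves the bound implied by Goff's Proposition 4 by a factor of roughly $n^{n/(2d)}$. The proof applies Hadamard's inequality after subtracting similar columns from one another, an idea taken from the low-crossing spanning trees of Chazelle and Welzl (1989).

## 4 Selection models that attain the bound

### 4.1 A lower bound for linear index models

Call an instrument value a *control* if no type is treated there.

**Theorem 2.** *Fix $d\ge2$ and $\varepsilon\in(0,1)$. There is a constant $C$ such that, for all large $n$, there are an integer*
$$\Gamma\ge\big(n^{1-1/d}/\log^Cn\big)^{n/2}\tag{2}$$
*and a linear index model with $d$ instruments and $n$ instrument values with the following properties.*

1. *The model has a control value, and $\Delta_c^{0,1}$ is identified for every $c$.*
2. *Every $\alpha$ with $\alpha'A^{[1]}=\mathbf 1'$ has $\|\alpha\|_\infty\ge\Gamma/2$.*
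3. *For each $\pi\in(0,1)$ there are two populations with binary outcomes, the same type distribution, and take-up at least $\pi$ at some value $z^*$. Their ATEs have opposite signs and absolute value at least $(1-\pi)(1-\varepsilon)/2$. In every experiment with $N$ subjects, their data distributions are within $\sqrt{2N/\pi}\,/\Gamma$ in total variation.*

Part 3 applies even to a researcher who knows the distribution of types. To interpret it, note that the control and $z^*$ alone confine the ATE to an interval of length at most $1-\pi$, without any selection model. If $\sqrt{2N/\pi}\le\Gamma/100$, a valid 95% confidence interval contains both ATEs with probability at least $0.89$ in either population. Its length is then at least $(1-\pi)(1-\varepsilon)$.

Two propositions give the theorem. The first is a standard two-point argument. Write $e_{z^*}$ for a coordinate vector.

**Proposition 1.** *Let treatment be binary, and suppose $A^{[1]}f=\delta e_{z^*}$ with $\delta\ne0$. For each $\pi\in(0,1)$ there are two populations with binary outcomes, the same type distribution, take-up at least $\pi$ at $z^*$, and ATEs*
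$$\pm\frac{1-\pi}{2}\cdot\frac{\mathbf 1'f}{\|f\|_1}.$$
*In every experiment, their data distributions are within $\sqrt{2N/\pi}\,(1-\pi)|\delta|/\|f\|_1$ in total variation.*

*Proof.* Let $Y(0)$ be an independent fair coin. With probability $\pi$, draw a fixed type treated at $z^*$ and let $Y(1)$ be a fair coin. Otherwise draw $g$ with probability $|f_g|/\|f\|_1$ and set $Y(1)=1\{\pm f_g>0\}$. This gives the stated ATEs.

The two laws of $(Y,T)$ agree at every $z\ne z^*$. At $z^*$ they differ only in the two cells with $T=1$, by $\delta'=(1-\pi)|\delta|/\|f\|_1$ in each. Both cells have probability at least $\pi/2$. The chi-squared divergence, and hence the Kullback–Leibler divergence, is therefore at most $4\delta'^2/\pi$ per subject. The chain rule and Pinsker's inequality finish the proof. ∎

The second proposition is the main construction. A *halfspace* will always be the set of points strictly below the graph of an affine function of the first $d-1$ coordinates. An incidence matrix has a row for each halfspace and a column for each point.

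**Proposition 2.** *Fix $d\ge2$ and $\varepsilon\in(0,1)$. For some constant $C$ and all large $n$, there is an integer $\Gamma$ satisfying (2) with the following property. For each $j\in\{1,\dots,\Gamma\}$, there are finitely many points and fewer than $n$ halfspaces in $\mathbb R^d$ whose incidence matrix $A$ has full column rank. There is also a vector $f$, with one entry equal to $1$, such that*
$$Af=\frac j\Gamma\,e_*,\qquad|\mathbf 1'f|\ge\max\Big\{\frac12,\ (1-\varepsilon)\|f\|_1\Big\},$$
*where $e_*$ is a coordinate vector.*

*Proof of Theorem 2.* Take $j=1$, and translate so that the first $d-1$ coordinates of every point are positive. Read each point as a type $(\theta_1,\dots,\theta_{d-1},\theta_0)$. Read the coefficients of each halfspace as an instrument value. Add controls, with $z_d$ very negative, until there are $n$ values.

The matrix $A^{[1]}$ has full column rank. So does $A^{[0]}$, because it contains the row $\mathbf 1'$ and the complement of every row of $A^{[1]}$. This proves part 1. Part 2 follows from $\mathbf 1'f=\alpha'A^{[1]}f=\alpha_{z^*}/\Gamma$. Part 3 is Proposition 1, since $\|f\|_1\ge1$. ∎

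**Example selection model: tiers.** A simple model already shows exponential growth. Tier $0$ has one type, and tiers $1,\dots,10$ have five types each. Besides a control, there is one instrument value per type. It induces treatment for that type and for everyone in lower tiers. Thus $n=52$. This is a linear index model with two instruments, built from the "fans" of Appendix A.2.6.

The ATE is identified, with coefficient $(-4)^{10-l}$ on each value in tier $l$. Let $f$ equal $1$ on tier $0$ and $-(-4)^{l-1}$ on tier $l\ge1$. Then $A^{[1]}f$ is a coordinate vector, $\mathbf 1'f=4^{10}$, and $\|f\|_1=1{,}747{,}626$.

Proposition 1 with $\pi=1/2$ gives two populations with a first stage of at least one half and ATEs of about $\pm0.15$. With ten billion subjects, no procedure finds the correct sign with probability $0.53$ in both.

### 4.2 Models to which the lower bound does not apply

Theorem 2 concerns the worst case, and its list of types is not offered as a description of any application.

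Under Imbens–Angrist monotonicity, which covers one-instrument index models, the sets of values at which types are treated are nested. The partial sums of $\alpha$ can then be chosen in $\{0,1\}$. Hence $|\alpha_z|\le1$, and $O(n^2)$ subjects suffice.

Likewise, $|\alpha_z|\le1$ whenever two columns of $A^{[t]}$ differ only at $z$. This holds at every $z$ in the model containing *all* linear index types. Large coefficients thus arise when identification is obtained by excluding some of those types.

### 4.3 Summary: combining the two bounds

**Corollary 1.** *For fixed $d\ge2$, both $\log N^*(n,d)$ and $\log N^*_{LI}(n,d)$ equal $(1-1/d)\,n\log n+O(n\log\log n)$.*

*Proof.* Take $\pi=\varepsilon=1/2$ in Theorem 2. An estimate with error at most $0.1$ reveals the sign of the ATE, so the total variation distance must be at least $1/3$. Thus $\Gamma^2/36\le N^*_{LI}\le N^*$. Now apply Theorem 1. ∎

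## 5 Making use of the construction

### 5.1 Limits on the search for identification results

Goff's Algorithm 2 loops over a finite list of candidate coefficient values. No short list is exhaustive, even for two-instrument index models.

**Corollary 2.** *Fix $d\ge2$ and let $n$ be large. A list containing coefficients for every identified effect in every linear index model with $d$ instruments and $n$ values has at least $\Gamma$ elements, with $\Gamma$ as in (2).*

*Proof.* Build a model from Proposition 2 for each $j$. Let $c$ select a type with $f_g=1$. Then $1=c'f=\alpha_{z^*}j/\Gamma$, so the list must contain $\Gamma/j$. ∎

### 5.2 How narrowly can identification fail?

For a binary treatment and outcomes in $[0,1]$, let $\operatorname{wid}(\mathcal G)$ be the supremum of the length of the identified set for the ATE. The supremum is over observable distributions that are compatible with $\mathcal G$ and give every instrument value positive probability.

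**Theorem 3.** *Fix $d\ge2$ and $\varepsilon\in(0,1)$.*

1. *If $\mathcal G$ has dimension at most $d$ and does not identify the ATE, then $\operatorname{wid}(\mathcal G)\ge1/((n+1)K_{n,d})$.*
2. *For some constant $C$ and all large $n$, there is a linear index model with $d$ instruments and $n$ values for which*
$$0<\operatorname{wid}(\mathcal G)\le\big(\log^Cn\,/\,n^{1-1/d}\big)^{n/2}.$$
*At some compatible distribution, the identified set under $\mathcal G$ is not a point, and the identified set without restrictions on selection has length at least $1-\varepsilon$.*

Goff's conjecture is informal. Part 2 rules out any version asserting that a restriction which leaves the ATE unidentified must preserve a fixed fraction of the width of its bounds. Even a fraction $e^{-O(n)}$ need not survive.

## 6 Conclusion

Goff's row space condition says whether a treatment effect is identified. This paper finds how little that can imply about finite samples when selection has bounded dimension. An identified ATE can be practically impossible to learn, and an unidentified one can have negligible bounds. The exponent $1-1/d$ governs both extremes. A catalog of identification results would therefore be more informative if it were ranked by the size of the coefficients. I do not know whether the error term in Corollary 1 can be reduced to $O(n)$.

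## References

Alexander, R. (1990). Geometric methods in the study of irregularities of distribution. *Combinatorica* 10.

Alon, N. and V. H. Vu (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory A* 79.

Boushehrian, A., M. R. Badri, S. Akbari and N. Kiyavash (2026). Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802.

Chazelle, B. (1998). A spectral approach to lower bounds with applications to geometric searching. *SIAM J. Comput.* 27.

Chazelle, B. and E. Welzl (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4.

Goff, L. (2024a). When does IV identification not restrict outcomes? arXiv:2406.02835.

Goff, L. (2024b). A vector monotonicity assumption for multiple instruments. *J. Econometrics* 241.

Graham, R. L. and N. J. A. Sloane (1984). Anti-Hadamard matrices. *Linear Algebra Appl.* 62.

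*Hankel ranks of algebraic digits and multiplicative approximation at prescribed rank* (2026). arXiv:2612.32774.

Håstad, J. (1994). On the size of weights for threshold gates. *SIAM J. Discrete Math.* 7.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69.

Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Iwaniec, H. (1978). On the problem of Jacobsthal. *Demonstratio Math.* 11.

Manski, C. F. (1990). Nonparametric bounds on treatment effects. *Amer. Econ. Rev.* 80.

Matoušek, J. (1995). Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.* 13.

Montgomery, H. L. and R. C. Vaughan (1973). The large sieve. *Mathematika* 20.

Navjeevan, M., R. Pinto and A. Santos (2023). Identification and estimation in a class of potential outcomes models. arXiv:2310.05311.

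Storjohann, A. (1997). A solution to the extended GCD problem with applications. *Proc. ISSAC*.

## Appendix A: Proofs

I use three published results.

- **Packing** (Haussler 1995). A subset of $\{0,1\}^k$ with VC dimension at most $d$ and pairwise Hamming distances at least $\eta k$, where $0<\eta\le1$, has at most $e(d+1)(2e/\eta)^d$ elements.
- **Large sieve** (Montgomery and Vaughan 1973). If the numbers $x_r$ are $\eta$-separated modulo one, the matrix $(\exp(2\pi\mathrm ikx_r))_{r,\,1\le k\le q}$ has squared operator norm at most $q+1/\eta$.
- **Sieving an interval** (Iwaniec 1978, with the Chinese remainder theorem). Forbid one residue class modulo each of at most $k$ primes, where $k\ge2$. For an absolute constant $C_0$, any $C_0(k\log k)^2$ consecutive integers include one in no forbidden class.

### A.1 Proof of Theorem 1

Take a nonsingular $k\times k$ submatrix. By the packing bound, any $j\ge2$ of its columns include two at distance at most $4e^2kj^{-1/d}$. Repeatedly removing one member of a closest pair orders the columns so that column $j$ is within this distance of an earlier column. Subtract that earlier column, for $j=k,\dots,2$. Hadamard's inequality gives
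$$\det{}^2\le(4e^2k)^k/(k!)^{1/d}\le(4e^3k^{1-1/d})^k\le K_{n,d}^2.$$

Solve for $\alpha$ using a nonsingular submatrix of maximal size. Its determinant is a nonzero integer, so the cofactor formula gives $\|\alpha\|_\infty\le nK_{n,d}$.

Finally, take $N$ divisible by $n$ and assign $N/n$ subjects to each value. The sample numerator and denominator of (1) each have variance at most $n^4K_{n,d}^2/N$. The true denominator is at least $1/2$, so Chebyshev's inequality gives the claim. ∎

### A.2 Proof of Proposition 2

I first find a small incidence matrix with a large determinant. Chaining copies of it and adding a few equations produces a solution with a very large denominator $\Gamma$. Reducing that solution modulo the integers makes one linear form equal to $j/\Gamma$. The remaining work is to realize all these equations by halfspaces, with few extra rows.

#### A.2.1 A block with a large determinant

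Let $q$ be a large integer, and put
$$\lambda=q^{(d-1)/2},\qquad I=\{1,\dots,q\}^{d-1}\times\{-dq,\dots,dq\},\qquad m_0=|I|.$$
Define a symmetric matrix on $I$ by
$$\bar B_{(a,\beta),(\xi,h)}=1\{h+\beta\le a'\xi/q\}.$$

**Lemma 1.** *For some $\kappa=\kappa(d)>0$ and all large $q$, $\bar B$ has a principal submatrix $B$ of order $m\ge m_0/\log_2m_0$ with $|\det B|\ge(\kappa\lambda)^m$.*

*Proof.* Form $W$ by subtracting row $(a,\beta+1)$ from row $(a,\beta)$, and setting the rows with $\beta=dq$ to zero. The singular values satisfy $\sigma_k(W)\le2\sigma_k(\bar B)$.

The matrix $W$ is binary, with ones where $h+\beta=\lfloor a'\xi/q\rfloor$ and $\beta<dq$. Each pair $(a,\xi)$ contributes between $dq$ and $2dq+1$ ones. Their total number $\nu$ therefore lies in $[m_0\lambda^2/3,\ m_0\lambda^2]$.

Consider the matrix
$$F_{(a,\beta),(\xi,h)}=\int_{1/12}^{1/6}\exp\big(2\pi\mathrm i\omega(h+\beta-a'\xi/q)\big)\,d\omega.$$
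Its entries have real part at least $1/24$ wherever $W=1$.

For each $\omega$ in the range, the large sieve bounds the norm of $(\exp(-2\pi\mathrm i\omega kl/q))_{k,l\le q}$ by $\sqrt{13q}$. Take its $(d-1)$-fold tensor power, and apply Cauchy–Schwarz and Parseval's identity in $h$ and $\beta$. This gives $\|F\|\le13^{(d-1)/2}\lambda$. Hence, for some $\kappa_1=\kappa_1(d)>0$,
$$\sum_k\sigma_k(W)\ge\frac{\nu}{24\|F\|}\ge\kappa_1m_0\lambda,\qquad\sum_k\sigma_k(W)^2=\nu\le m_0\lambda^2.$$

Singular values below $\kappa_1\lambda/2$ contribute at most $\kappa_1m_0\lambda/2$ to the first sum. By Cauchy–Schwarz, there are at least $\kappa_1^2m_0/4$ others. So $\bar B$ has at least that many eigenvalues of absolute value at least $\kappa_1\lambda/4$.

All eigenvalues of $\bar B$ are real. For a small enough constant $\kappa$, it follows that
$$\big|\det\big(\mathrm{Id}+\mathrm i\bar B/(\kappa\lambda)\big)\big|\ge4^{m_0}.$$
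Expand this determinant into its $2^{m_0}$ principal minors. Some principal submatrix $B$, of order $m$, has $|\det B|\ge2^{m_0}(\kappa\lambda)^m$. Since $|\det B|\le m_0^m$ and $\kappa\lambda\ge1$, the bound on $m$ follows. ∎

List the indices $(\xi^k,h^k)$ of $B$ in lexicographic order, for $k=1,\dots,m$. Let $U_{ik}=1\{k\ge i\}$ and $M=\lceil2\lambda\sqrt{\log(5m)}\rceil$.

#### A.2.2 Rounding

**Lemma 2.** *For every $\bar x\in\mathbb R^m$ there is $x\in\bar x+\mathbb Z^m$ with $\|x\|_\infty\le2$ and $\|Bx\|_\infty,\|Ux\|_\infty\le M/2$.*

*Proof.* Group the indices by $\xi^k$, giving at most $\lambda^2$ groups. Passing to partial sums within each group is an integer change of variables with an integer inverse. Independently replace each partial sum of $\bar x$ by its fractional part or its fractional part minus one, with probabilities that give mean zero. This defines $x\in\bar x+\mathbb Z^m$ with $\|x\|_\infty\le2$.

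A row of $B$ selects an initial segment of each group, and a row of $U$ selects a final segment. Each entry of $Bx$ or $Ux$ is therefore a signed sum of at most $2\lambda^2$ of these independent variables. By Hoeffding's inequality, it exceeds $M/2$ in absolute value with probability at most $2/(5m)$. There are $2m$ entries, so some outcome satisfies all the bounds. ∎

#### A.2.3 From a determinant to a denominator

Define the *cost* of an integer vector $\phi$ as $\sum_{\phi_i\ne0}\log_2(2|\phi_i|)$. The next proof uses a sieve to reduce greatest common divisors with small multipliers, as in Storjohann (1997).

**Lemma 3.** *Let $m$ be large, and let $R$ be a nonsingular $m\times m$ integer matrix with entries at most $2^m$ in absolute value. Put $V_0=\{(x,Rx):x\in\mathbb R^m\}$. There are nonzero $\phi_1,\dots,\phi_m,\psi\in\mathbb Z^{2m}$, an integer $\Gamma\ge3^{-m}|\det R|$, and $\bar v\in V_0$ such that:*

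1. *the vectors $\phi_i$ and $\psi$ have $\ell_1$ norms at most $m^8$ and total cost $O(m\log^3m)$;*
2. *no nonzero vector of $V_0$ is orthogonal to every $\phi_i$;*
3. *each $\phi_i'\bar v$ is an integer, and $\psi'\bar v\in1/\Gamma+\mathbb Z$.*

*Proof.* For a rational subspace $V$, let $\operatorname{ht}(V)$ be the covolume of the lattice $V\cap\mathbb Z^{2m}$. It is at least one. Let $P$ be the orthogonal projection onto $V$.

Suppose $k$ integer vectors have linearly independent projections, spanning a parallelepiped of volume $J$. Let $V'$ be the subspace of $V$ orthogonal to them. Let $\iota$ be the index in $\mathbb Z^k$ of the image of $V\cap\mathbb Z^{2m}$ under the $k$ corresponding linear forms. Then
$$\operatorname{ht}(V')=\operatorname{ht}(V)\,J/\iota.\tag{3}$$
Indeed, the lattice projected along $V'$ has covolume $\operatorname{ht}(V)/\operatorname{ht}(V')$, and the forms multiply volume by $J$.

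Initially $|\det R|\le\operatorname{ht}(V_0)=\det(\mathrm{Id}+R'R)^{1/2}\le2^{2m^2}$. I cut $V_0$ down to a line, one equation at a time. As long as all vectors used have $\ell_1$ norm at most $m^8$, (3) gives $m^8\operatorname{ht}(V)\le2^{3m^2}$. By (3) again, each index $\iota$ arising below has at most $3m^2$ prime factors. The sieve bound then applies to any $m^5$ consecutive integers.

*One cut.* Let the current subspace $V$ have dimension $r\ge2$. For an integer vector $\phi$, write $\hat\phi\in\mathbb Z^r$ for its values on a basis of $V\cap\mathbb Z^{2m}$. The vectors $\hat e_1,\dots,\hat e_{2m}$ have rank $r$ modulo every prime, because this basis extends to a basis of $\mathbb Z^{2m}$.

Start with a coordinate vector $\phi$ having $\|P\phi\|_2^2\ge r/(2m)$. Call a prime *bad* if it divides every entry of $\hat\phi$. For each bad prime, at least $r-1$ of the vectors $\hat e_i$ are nonzero modulo that prime and not parallel to $\hat\phi$ over $\mathbb Q$. So some nonparallel $\hat e_i$ is nonzero modulo at least a fraction $(r-1)/(2m)$ of the bad primes.

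A prime can divide $\hat\phi+\tau\hat e_i$ only if it divides the index $\iota$ of the pair $(\phi,e_i)$. Unless it divides both $\hat\phi$ and $\hat e_i$, it does so for at most one residue class of $\tau$. The sieve gives a $\tau$ outside all these classes, with $|\tau|\le m^5$ and with either prescribed sign. Choose the sign so that $\|P\phi\|_2$ does not decrease, and replace $\phi$ by $\phi+\tau e_i$.

This creates no new bad prime and removes the stated fraction of the old ones. After $O(m\log m/(r-1))$ repetitions none remains, and $\|\phi\|_1\le m^8$ throughout. The final $\phi$ has cost $O(m\log^2m/(r-1))$. By (3),
$$\operatorname{ht}(V\cap\phi^\perp)\ge\operatorname{ht}(V)\sqrt{r/(2m)}.$$

*The final line.* The cuts for $r=m,\dots,2$ give $\phi_1,\dots,\phi_{m-1}$, at total cost $O(m\log^3m)$. Let $v$ generate the integer points of the remaining line, and set $\Gamma=\|v\|_\infty$. Then
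$$\Gamma\ge\frac{\|v\|_2}{\sqrt{2m}}\ge|\det R|\sqrt{\frac{m!}{(2m)^m}}\ge3^{-m}|\det R|.$$
Let $\phi_m$ be a coordinate vector with $|\phi_m'v|=\Gamma$. This gives property 2.

Choose $\psi_1,\dots,\psi_{2m}\in\{1,\dots,m^5\}$ in turn, so that a prime factor of $\Gamma$ divides $\sum_{k\le i}\psi_kv_k$ only if it divides all of $v_1,\dots,v_i$. Each prime forbids at most one class at each step, so the sieve applies. The entries of $v$ are coprime, and hence $a\psi'v\equiv1\pmod\Gamma$ for some integer $a$. Take $\bar v=av/\Gamma$. ∎

#### A.2.4 Placing a chain of blocks in $\mathbb R^d$

Write points as $(s,u,y)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$, and call $s$ the *abscissa*. A *configuration* is a finite set of points and halfspaces with no point on a boundary. Small perturbations preserve its incidences.

**Lemma 4.** *Let $b^0,\dots,b^{L-1}\in\mathbb Z^m$ have entries in $[-M,M]$. There is a configuration consisting of:*

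- *points $p^l_k$, for $0\le l\le L$ and $1\le k\le m$;*
- *points $o^l_{\beta k}$, for $0\le l<L$, $|\beta|\le dq$ and $0\le k\le2M+1$;*
- *halfspaces $H^l_i$, for $0\le l<L$ and $1\le i\le m$.*

*The halfspace $H_i^l$ contains exactly the following points: $p^l_k$ with $B_{ik}=1$; $p_k^{l+1}$ with $k\ge i$; and $o^l_{\beta k}$ with either $\beta>h^i$, or $\beta=h^i$ and $k\le M-b^l_i$.*

*Proof.* Put $\gamma=1/(q(2M+2))$, $s_k=\xi^k_1+k\delta$ and $a_i=s_i-\delta/2$, where $\delta>0$ is small. Note that $s_k>a_i$ exactly when $k\ge i$. Index the coordinates of $u$ by $2,\dots,d-1$. For a single level $l$, define
$$p_k^l=(s_k,\xi^k_2,\dots,\xi^k_{d-1},h^k),\qquad o^l_{\beta k}=(0,0,-\beta+k\gamma),$$
$$H^l_i=\Big\{y<\frac1q\Big(a_is+\sum_{r=2}^{d-1}\xi^i_ru_r\Big)-h^i+\Big(M-b^l_i+\frac12\Big)\gamma\Big\}.$$
The last term lies in $(0,1/q)$. So the incidences within the level are correct and strict at $\delta=0$, and they remain so for small $\delta$.

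I join the levels by downward induction, starting from the points $p^L_k$ alone. Suppose levels $l+1,\dots,L$ have been placed, with $p_k^{l+1}$ at abscissa $s_k$ and all other abscissas at most zero. Apply the invertible affine map
$$(s,u,y)\mapsto(\tilde s,\tilde u,\tilde y)=(-S+\eta s+\eta^2y,\ \eta u,\ -Ss/q),$$
and then add level $l$ as above. Choose $S$ large first and $\eta>0$ small afterwards.

As $\eta\to0$, an old point tends to $(-S,0,-Ss/q)$. For large $S$ this lies in $H_i^l$ exactly when $s>a_i$, and it is not on the boundary. These are the required incidences, and all old points now have negative abscissas.

An old halfspace $y<\ell(s,u)$ becomes
$$\tilde s+S+\eta q\tilde y/S<\eta^2\ell(-q\tilde y/S,\ \tilde u/\eta).$$
After collecting terms on the left, the coefficient of $\tilde y$ is $\eta q/S+O(\eta^2)>0$. So the image is again a halfspace in our sense. On bounded sets the inequality tends to $\tilde s<-S$. It therefore excludes all the new points, whose abscissas are nonnegative. ∎

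#### A.2.5 Imposing further equations

The *free region* of a configuration is the open set strictly above all of its boundaries. An *elementary step* adds a halfspace $H$, together with a new point of $H$ lying in the previous free region.

A function $f$ on the old points has exactly one extension that sums to zero over $H$. This extension leaves the sums over old halfspaces unchanged and at most doubles $\|f\|_1$. The next lemma encodes arithmetic by incidences, in the spirit of von Staudt's constructions.

**Lemma 5.** *Let $\phi$ be a nonzero integer vector indexed by the points. There are $O(\operatorname{cost}(\phi))$ elementary steps and one further halfspace $H_\phi$ such that the extension of every $f$ sums to $\phi'f$ over $H_\phi$. The slope of $H_\phi$ in $s$ can be made positive and larger than that of every other halfspace, except for one parallel halfspace that it strictly contains.*

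*Proof.* Before each operation, perturb the points to have distinct abscissas. A *steep* hyperplane through $p$ is $y=y(p)+a(s-s(p))$ with $|a|$ large. It contains no other point, and it meets the free region.

*Double step.* Let $\Pi$ be a nonvertical hyperplane, and $p'\in\Pi$ an unoccupied free location. Choose another unoccupied free location $p^-$ just below $\Pi$. Let $H^-$ and $H^+$ be bounded by very small downward and upward shifts of $\Pi$. Take the elementary steps $(H^-,p^-)$ and $(H^+,p')$. Subtracting their equations shows that $f(p')$ is minus the sum of $f$ over the old points on $\Pi$. Any specified free location above $\Pi$ stays free if the shifts are small enough.

*Negation.* A double step on a steep hyperplane through $p$ creates a point with value $-f(p)$.

*Subtraction.* Given $p_1\ne p_2$, take a steep $\Pi$ through $p_2$, with the sign of its slope chosen to put $p_1$ below it. Choose a free $p'\in\Pi$ so that the line through $p_1$ and $p'$ is nonvertical and contains no other point. Choose a free $p''$ on this line just beyond $p'$, and hence above $\Pi$.

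A double step at $p'$, with $p^-$ off the line and $p''$ kept free, gives $f(p')=-f(p_2)$. Next take a double step at $p''$, using a nonvertical hyperplane that contains the line and no other point. It gives $f(p'')=f(p_2)-f(p_1)$.

*General forms.* These operations give addition and doubling in a bounded number of steps. Binary expansion therefore produces a point $p$ with value $\phi'f$ in $O(\operatorname{cost}(\phi))$ steps. Finally, take a steep hyperplane through $p$ with large positive slope. Take the step $(H^-,p^-)$, and add $H_\phi=H^+$ without a new point. ∎

#### A.2.6 Completing the construction

*Parameters.* Take $q=\lfloor(n/\log^5n)^{1/d}\rfloor$ and obtain $B$ from Lemma 1. Put $L=\lfloor(n-n/\log n)/m\rfloor$. Then $m=O(n/\log^5n)$ and $L=O(\log^6n)$.

Since $U^{-1}$ takes consecutive differences, $Q=-U^{-1}B$ has entries in $\{0,\pm1\}$. Thus $R=Q^L$ has integer entries of size at most $m^L\le2^m$, and $|\det R|=|\det B|^L$. Lemma 3 gives
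$$\log\Gamma\ge Lm\log(\kappa\lambda)-m\log3\ge\tfrac12(1-1/d)\,n\log n-O(n\log\log n),$$
which is (2).

*The target solution.* Write $j\bar v=(\bar x,R\bar x)$. Round each $Q^l\bar x$ by Lemma 2, obtaining $x^0,\dots,x^L$. The following quantities are integral:
$$b^l=Bx^l+Ux^{l+1},\qquad b^*_i=\phi_i'(x^0,x^L),\qquad b^\circ=\psi'(x^0,x^L)-j/\Gamma.$$
They satisfy $\|b^l\|_\infty\le M$ and $|b_i^*|,|b^\circ|\le2m^8+1$.

*The equations.* Apply Lemma 4 with these $b^l$, and add a *base point* in the free region. For a function on the points, write $w$ for its value at the base point and $X^l$ for its vector of values at the $p^l_k$. Use Lemma 5 to add halfspaces whose zero-sum equations require that:

- the value at $o^l_{\beta k}$ is $-Mw$ for $k\in\{0,2M+1\}$, and $w$ otherwise;
- $\phi_i'(X^0,X^L)=b_i^*w$ for $i=1,\dots,m$.

Under the first requirement, the values at $o^l_{\beta k}$ sum to zero over all $k$, and to $-b^l_iw$ over $k\le M-b^l_i$. Zero sums over the $H^l_i$ then say that
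$$BX^l+UX^{l+1}=b^lw.$$

These equations have a solution $f$ with $w=1$ and $X^l=x^l$. Every solution is a multiple of $f$. Indeed, $w=0$ forces $X^l=Q^lX^0$, and then property 2 of Lemma 3 forces $X^0=0$.

Apply Lemma 5 once more, to the form $\psi'(X^0,X^L)-b^\circ w$, and call the last halfspace $H^*$. The extended $f$ sums to $j/\Gamma$ over $H^*$. It spans the functions that sum to zero over all the other halfspaces. Hence $Af=(j/\Gamma)e_*$, and $A$ has full column rank. Further elementary steps preserve both facts.

Apart from the $Lm$ halfspaces of Lemma 4, the number used is
$$O(m\log^3m+LqM\log M)=O(n/\log^2n),$$
because $q\lambda\le n^{3/4}$. Before any elementary step, $\|f\|_1\le n^2$. So now $\log\|f\|_1=O(n/\log^2n)$.

*Making the total large.* Take a steep hyperplane through the base point. The sums of $f$ over its two slightly shifted halfspaces differ by one. An elementary step with one of the two therefore makes the total $\Sigma=\mathbf 1'f$ satisfy $|\Sigma|\ge1/2$. Call the resulting function $f_0$.

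A *fan of size $k$* adds the points $(i,0,y_0+i^2)$ and the halfspaces
$$y<y_0+2is-i^2+\tfrac12,\qquad i=1,\dots,k.$$
For large $y_0$, the new points are free, and halfspace $i$ contains all old points and only the $i$th new one. So a fan consists of $k$ elementary steps. Each new value is minus the old total, and the total is multiplied by $1-k$.

Fix an integer $k\ge3/\varepsilon$. After $r$ fans,
$$|\mathbf 1'f|=(k-1)^r|\Sigma|,\qquad\|f\|_1\le\|f_0\|_1+\frac{k}{k-2}\,|\mathbf 1'f|.$$
Some $r=O(n/\log^2n)$ makes $\|f_0\|_1\le|\mathbf 1'f|/(k-2)$. Then $|\mathbf 1'f|/\|f\|_1\ge(k-2)/(k+1)\ge1-\varepsilon$.

The number of halfspaces is at most $n-n/\log n+O(n/\log^2n)$, which is less than $n$ for large $n$. ∎

### A.3 Proof of Theorem 3

*Part 1.* For some $t$, the vector $\mathbf 1$ is not orthogonal to the kernel of $A^{[t]}$. By Cramer's rule, this kernel is spanned by integer vectors with at most $n+1$ nonzero entries, each a minor up to sign. By Theorem 1, one such vector $f$ has $|\mathbf 1'f|\ge1$ and $\|f\|_1\le(n+1)K_{n,d}$.

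Draw types with probabilities $|f_g|/\|f\|_1$. Set $Y(t)=1\{\pm f_g>0\}$, and set the other potential outcome to zero. The two populations have the same observables, and their ATEs differ by $|\mathbf 1'f|/\|f\|_1$.

*Part 2.* Run the construction with $j=1$, stopping just after $H^*$ is added. Take an elementary step with a horizontal halfspace containing all the points, so that $\mathbf 1'f=0$. By the last claim of Lemma 5, some location with large abscissa lies in $H^*$ and strictly above every other boundary. Add a point there, with value $-1/\Gamma$. Then add one fan of size $k\ge2/\varepsilon$.

The kernel of the incidence matrix is now spanned by $f$, with $\mathbf 1'f=(k-1)/\Gamma$ and $\|f\|_1\ge1$. In particular the columns are distinct. Convert the configuration to a linear index model with controls, as in the proof of Theorem 2.

The controls reveal $E[Y(0)]$. The data also reveal $A^{[1]}\mu$, where $\mu_g=E[Y(1)1\{G=g\}]$. For two populations with the same observables, the vectors $\mu$ differ by a multiple of $f$ with $\ell_1$ norm at most two. Hence $\operatorname{wid}(\mathcal G)\le2(k-1)/\Gamma$, which gives the upper bound after enlarging $C$.

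Finally, let $Y(0)=0$ and let $Y(1)$ be an independent fair coin. Spread mass $1/k$ uniformly over all types, and mass $1-1/k$ uniformly over the $k$ fan types. Perturbing $\mu$ by a small multiple of $f$ changes the ATE but not the observables. So the identified set under $\mathcal G$ is not a point.

Without the selection model, the second component can be replaced with no change in the observables. Let a fraction $1/k$ of it take treatment at exactly the $k$ fan values, and let the rest be never-takers. These never-takers have total mass $(1-1/k)^2\ge1-\varepsilon$, and their $Y(1)$ is arbitrary in $[0,1]$. ∎
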